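\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\DC}{\mathsf{DC}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Sample Complexity of First-Order Methods for Phase Retrieval via Reduction to Denoising}
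\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many Gaussian measurements a first-order method needs to solve real phase retrieval. Here a first-order method is any algorithm that accesses the $m\times n$ measurement matrix through adaptive matrix-vector products. Its updates may be discontinuous, and its memory and computation are unlimited. Although $n+1$ measurements determine the signal, there is a sharp threshold at an explicit ratio $m/n=\delta_*\approx1.13$. Above it, $O(\log n)$ products suffice. We prove that below it every method needs $\Omega(n)$ products, which is the order required to read the whole matrix. The lower bound is unconditional and holds without noise. It follows from a general theorem, valid for every entrywise measurement channel and for structured signals, which says that no method using $o(n)$ products passes a stable fixed point of the state evolution of approximate message passing. Earlier optimality theorems for these models allowed a bounded number of Lipschitz iterations. As a second consequence, if $m/n<1/2$, then $o(n)$ products yield no correlation with a random sparse signal, however small its fixed fraction of nonzero entries.
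\end{abstract}

\section{Introduction}

Suppose that an unknown signal $x_*\in\R^n$ is observed through
$$y:=|Ax_*|,$$
where $A\in\R^{m\times n}$ is independent of $x_*$ and has i.i.d. $\N(0,1)$ entries. A standard way to estimate $x_*$ is subgradient descent on the Amplitude Flow objective $\frac12\||Ax|-y\|^2$. After a spectral initialization, it succeeds when $m\ge Cn$ for a sufficiently large constant $C$ \cite{ZZLC}. Hand, Leong and Voroninski \cite{HLV} showed that its local convergence follows from uniform concentration of a discontinuous matrix-valued function. These results have the optimal order in $n$. They leave a gap in the constant, because $n+1$ measurements almost surely determine $\pm x_*$. We ask how much of this gap can be closed by changing the loss, the initialization or the update rule.

Call an algorithm a \emph{first-order method with $T$ products} if it receives $y$ and learns about $A$ only by requesting $T$ vectors of the form $Av$ or $A^\T p$. Each request, and the final output $\hat x$, may be any measurable function of $y$, the earlier responses and a random seed. Responses are exact. The Amplitude Flow subgradient $A^\T(Ax-\diag(y)\sgn(Ax))$ costs two products. The model also contains Wirtinger Flow \cite{CLS}, truncated gradients \cite{WGE}, momentum, Langevin steps, restarts, overparametrized descent, and spectral initialization by the power or Lanczos method.

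Approximate message passing (AMP) \cite{Rangan} suggests an answer. To describe it, allow general measurements
\begin{align}
y_i=F\big((Ax_*)_i,\omega_i\big),\label{channel}
\end{align}
where $F$ is measurable and the $\omega_i$ are i.i.d. and independent of $(A,x_*)$. Let $Z,W$ be independent standard normal variables. For $0\le q<1$, put
\begin{align}
G:=\sqrt q\,Z+\sqrt{1-q}\,W,\qquad Y:=F(G,\omega),\qquad
\psi(q):=\frac{\E\big[\E[W\mid Y,Z]^2\big]}{1-q}.\label{psi}
\end{align}
When $m/n\to\delta$ and the signal is unstructured, one iteration of Bayes-optimal AMP changes the squared correlation with the signal from $q$ to $\delta\psi(q)/(1+\delta\psi(q))$. This recursion is called state evolution. For phase retrieval, where $Y=|G|$, the threshold for it to tend to $1$ from every positive starting point is
\begin{align}
\delta_*:=\sup_{0<q<1}\frac{q}{(1-q)\psi(q)}.\label{deltastar}
\end{align}
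We verify below that $1<\delta_*<\infty$. Its numerical value is about $1.13$, and the range $1<\delta<\delta_*$ is known as the hard phase \cite{BKMMZ}.

The failure of AMP does not by itself constrain other algorithms. The closest results that do are those of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They prove that AMP is optimal among first-order methods with Lipschitz updates when the number of iterations stays fixed as $n\to\infty$. In phase retrieval without side information, a fixed number of iterations fails at \emph{every} ratio $\delta$, while successful methods take a number of steps that grows with $n$. Those theorems therefore do not determine the sample complexity. Lower bounds against a growing number of arbitrary products are known for eigenvector computation and linear systems \cite{SER,BHSW,DEM}.

Our main result shows that $\delta_*$ is the threshold for all first-order methods, up to a linear number of products. Let $\dist(x,x_*):=\min_\pm\|x\pm x_*\|$.

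\begin{theorem}\label{main}
Fix $\delta>0$. Let $m=\lfloor\delta n\rfloor$, let $x_*$ be uniform on the unit sphere, and let $y=|Ax_*|$.
\begin{enumerate}[(a)]
\item Suppose $\delta<\delta_*$, and take any $q\in(0,1)$ with $\delta\psi(q)<q/(1-q)$. There are $c,C>0$, depending only on $\delta$ and $q$, such that every first-order method with at most $cn$ products satisfies
$$\langle\hat x,x_*\rangle^2\le q\|\hat x\|^2,\qquad\text{and hence}\qquad\dist(\hat x,x_*)\ge\sqrt{1-q},$$
with probability at least $1-Ce^{-cn}$.
\item Suppose $\delta>\delta_*$. For every $\epsilon\in(0,1)$, there is a first-order method with at most $C_\delta\log(n/\epsilon)$ products such that $\dist(\hat x,x_*)\le\epsilon$ with probability tending to one.
\end{enumerate}
\end{theorem}

\noindent Part (a) is the new statement. Part (b) is essentially known \cite{MV,CSX}, and we only append a standard final stage that converges linearly. Since $n$ products reveal $A$, the complexity throughout the hard phase is $\Theta(n)$. A method can apply a random rotation to its right queries and left responses, so the uniform signal is equivalent to the worst fixed unit signal.

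The lower bound extends to every channel and to structured signals. For a random variable $X$ independent of $Z$, define
$$\phi(\gamma):=\E\big[\E[X\mid\sqrt\gamma X+Z]^2\big].$$
For signals with i.i.d. coordinates, state evolution is the map $q\mapsto\phi(\delta\psi(q))$.

\begin{theorem}\label{iid}
Let $X$ have a sub-Gaussian law $\pi$ with $\E X^2=1$. Suppose $\pi\ge p_0\,\N(0,\tau^2)$ as measures, for some $p_0,\tau>0$. Let $\sqrt n\,x_*$ have i.i.d. coordinates with law $\pi$, let $m=\lfloor\delta n\rfloor$, and let $y$ be given by any channel \eqref{channel}. If $q\in(0,1)$ satisfies
$$\phi(\delta\psi(q))<q,$$
then there are $c,C>0$, independent of $n$, such that every first-order method with at most $cn$ products has $\langle\hat x,x_*\rangle^2\le q\|\hat x\|^2$ with probability at least $1-Ce^{-cn}$.
\end{theorem}

\noindent Some assumption like the Gaussian component is necessary. If $x_*\in\{\pm n^{-1/2}\}^n$ and $y=|Ax_*|$, then $y_1$ and the first row of $A$ almost surely determine $\pm x_*$.

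For sparse phase retrieval, take $\pi=(1-s)\delta_0+s\,\N(0,1/s)$ with any fixed $s\in(0,1]$, where $\delta_0$ is the point mass at zero. Near zero, $\phi(\gamma)=\gamma+o(\gamma)$ \cite{GWSV} and $\psi(q)=2q+o(q)$ (Lemma \ref{psilemma}). If $\delta<1/2$, Theorem \ref{iid} thus applies to all small $q$, and $o(n)$ products give vanishing correlation. For $\delta>1/2$, a spectral method that ignores sparsity gives positive correlation \cite{MM}. So sparsity does not lower this threshold at all, even though $O(sn\log(e/s))$ measurements determine the signal stably \cite{EM}.

The difficulty in the proof is that the iterates cannot be tracked. The errors in state evolution compound from step to step, and a discontinuous update can turn a small error into a large one. We work with the \emph{law} of the responses instead. After Gaussian conditioning, each product $A^\T p$ is essentially a noisy view of $x_*$, and each product $Av$ is a noisy view of $Ax_*$. The strengths of these views are $O(T)$ scalars, which depend on the signal and on the algorithm in a complicated way. However, the density of the responses is regular in these scalars, whatever the algorithm does. Rounding them to a net dominates the law by a sum of $e^{o(n)}$ reference laws, up to a factor $e^{o(n)}$. Under each reference law the strengths are deterministic, and the algorithm faces two independent denoising problems. Beating the optimal denoiser in either one has probability $e^{-\Omega(n)}$, which pays for the domination.

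\paragraph{Discussion.} The conditioning step is due to Bolthausen \cite{Bol} and Bayati and Montanari \cite{BM}, and orthogonalized queries are also used in \cite{SER,MW}. Paying for unknown parameters by discretizing them is a classical idea in universal coding \cite{Ris}. The new ingredient is the domination of the whole adaptive interaction, in Lemma \ref{domination}. As in \cite{HLV}, a discontinuous object is controlled by applying a net to something more regular. The results count products and are not running time lower bounds. Indeed, lattice reduction solves noiseless phase retrieval from $n+1$ measurements in polynomial time, using the entire matrix \cite{SZB}. Reading one row costs one product, so the results also say nothing about single-row methods that pass through all the data.

\section{Proof Technique}

We show that a limit on denoising the signal implies a limit on first-order methods. We then check that the signals in Theorems \ref{main} and \ref{iid} obey such a limit.

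\begin{definition}
A random vector $x_*\in\R^n$ satisfies the \textbf{Denoising Condition} $\DC(\gamma,a,\kappa)$ if the following holds. Let $\tilde x:=\sqrt{\gamma n}\,x_*+z$, where $z\sim\N(0,I_n)$ is independent of $x_*$. Then every unit vector $v$ computed from $\tilde x$ and independent randomness satisfies
$$\Pro\big(\langle v,x_*\rangle^2>a\big)\le e^{-\kappa n}.$$
\end{definition}

The next notion prevents an algorithm from reading the signal off the digits of one response.

\begin{definition}
For $I\subseteq[n]$, write $x_*=x'+x''$, with $x''$ supported on $I$ and $x'$ supported off $I$. We call $I$ an \textbf{isotropic block} if, given $x'$ and $\|x''\|$, the vector $x''$ is uniform on a sphere of positive radius centered at the origin of $\R^I$.
\end{definition}

\begin{theorem}[Reduction to Denoising]\label{master}
For each $\kappa\in(0,1)$ there are $c,C>0$ with the following property. Let $\kappa\le m/n\le1/\kappa$, $\gamma\le1/\kappa$ and $0<q\le1-\kappa$. Let $y$ be given by a channel \eqref{channel} for which
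$$\frac mn\,\psi(q)\le\gamma-\kappa.$$
Suppose that $x_*$ satisfies $\DC(\gamma,a,\kappa)$ and has an isotropic block of size at least $\kappa n$. Define the event
$$\mathcal T:=\Big\{\big|\|x_*\|^2-1\big|\le c,\quad\kappa\le\|x''\|^2\le q-a-\kappa\Big\}.$$
Then every first-order method with at most $cn$ products satisfies
$$\Pro\Big(\mathcal T\cap\big\{\langle\hat x,x_*\rangle^2>q\|\hat x\|^2\big\}\Big)\le Ce^{-cn}.$$
\end{theorem}

\noindent The proof is in Section \ref{sec:master}. No product structure is required of $x'$. For example, it may be the output of a generative network, as in \cite{HLV20}. For our two signal models, the hypotheses are supplied by the following result, proved in Section \ref{sec:signals}.

\begin{proposition}\label{signals}
Fix $\gamma>0$ and $q\in(0,1)$. Suppose that either (i) $x_*$ is uniform on the unit sphere and $\gamma/(1+\gamma)<q$, or (ii) $x_*$ is as in Theorem \ref{iid} and $\phi(\gamma)<q$. Then there are $a,\kappa>0$ and a random set $I$, generated together with $x_*$, for which the following hold when $n$ is large.
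\begin{enumerate}
\item With probability $1-e^{-\Omega(n)}$ over $I$, we have $|I|\ge\kappa n$, and the law of $x_*$ given $I$ satisfies $\DC(\gamma,a,\kappa)$ and has $I$ as an isotropic block.
\item For each fixed $c>0$, the event $\mathcal T$ has probability $1-e^{-\Omega(n)}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}(a) and Theorem \ref{iid}]
The functions $\gamma/(1+\gamma)$ and $\phi(\gamma)$ are continuous \cite{GWSV}. Hence some $\gamma>\delta\psi(q)$ satisfies the hypothesis of Proposition \ref{signals}. Its conclusions persist when $\kappa$ is decreased, so we may assume that $\kappa$ meets the numerical requirements of Theorem \ref{master}. Apply that theorem conditionally on $I$, and average over $I$.
\end{proof}

It would be interesting to find the corresponding thresholds for complex signals and for Fourier-type measurements. Our argument uses the Gaussian law of $A$ in an essential way.

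\section{Proofs}

We write $[n]=\{1,\dots,n\}$, and $\Sph$ for the unit sphere. For a subspace $U$, the orthogonal projections onto $U$ and $U^\perp$ are $P_U$ and $P_U^\perp$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use the inequalities of Hoeffding and Bernstein, volume bounds for nets, and norm bounds for Gaussian matrices as in \cite{Ver}.

\subsection{Scalar channels}

\begin{lemma}\label{psilemma}
For every channel, $\psi$ is nondecreasing. For $Y=|G|$, it is continuous, $\psi(q)=2q+o(q)$ as $q\to0$, and $1<\delta_*<\infty$.
\end{lemma}

\begin{proof}
Let $B$ be a standard Brownian motion, and set $G=B_1$ and $D_q=(G-B_q)/(1-q)$. Then $\psi(q)=\E[\E[D_q\mid Y,B_q]^2]$. For $q<q'$, the Brownian bridge formula gives $\E[D_{q'}\mid G,B_q,\omega]=D_q$. Together with the Markov property, this yields
$$\E[D_q\mid Y,B_q]=\E\big[\E[D_{q'}\mid Y,B_{q'}]\mid Y,B_q\big].$$
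Jensen's inequality proves monotonicity.

For $Y=|G|$, put $\Theta=\sqrt q\,YZ/(1-q)$. Bayes' rule gives
$$\E[W\mid Y,Z]=\frac{Y\tanh\Theta-\sqrt q\,Z}{\sqrt{1-q}},\qquad
\Var(W\mid Y,Z)=\frac{Y^2}{(1-q)\cosh^2\Theta}.$$
Thus $\psi$ is continuous, and it is positive on $(0,1)$. By dominated convergence, $\psi(q)/q\to\E[Z^2(W^2-1)^2]=2$ as $q\to0$.

Next, $(1-q)\psi(q)=1-\E\Var(W\mid Y,Z)$. The estimate $(Y\sgn Z-\sqrt qZ)/\sqrt{1-q}$ equals $W$ when $G$ and $Z$ have the same sign, and otherwise errs by at most $2|W|$. Hence $(1-q)\psi(q)\to1$ as $q\to1$, and $\delta_*<\infty$. Finally, the event $\{|\sqrt qZ|\le\sqrt{1-q},\ 2\le W\le3\}$ has probability $\Omega(\sqrt{1-q})$, and on it the conditional variance is at least $1/\cosh^24$. Therefore $(1-q)\psi(q)\le1-\Omega(\sqrt{1-q})<q$ for $q$ near $1$, and $\delta_*>1$.
\end{proof}

The next lemma says that a low-dimensional subspace built from observations captures little more of a vector than its conditional mean does.

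\begin{lemma}\label{projection}
For $K,\beta>0$ there is $c_0>0$ with the following property. Let $(X_i,O_i)$, $i\in[d]$, be independent pairs, where $d\le Kn$ and each $X_i$ has sub-Gaussian norm at most $K$. Let $U\subseteq\R^d$ be a subspace of dimension at most $c_0n$, computed from $(O_i)_{i\in[d]}$ and independent randomness. With probability at least $1-3e^{-c_0n}$,
$$\|P_UX\|\le\Delta+\beta\sqrt n,\qquad\text{where }\ \Delta^2:=\sum_{i=1}^d\E\big[\E[X_i\mid O_i]^2\big].$$
\end{lemma}

\begin{proof}
Let $\bar X_i=X_i\mathbf 1_{\{|X_i|\le M\}}$, with $M=M(K,\beta)$ so large that $\E\|X-\bar X\|^2\le\beta^2n/64$. By Bernstein's inequality, $\|X-\bar X\|\le\beta\sqrt n/4$ except with probability $e^{-\Omega(n)}$.

The variables $H_i=\E[\bar X_i\mid O_i]$ are independent and bounded by $M$, and $(\E\|H\|^2)^{1/2}\le\Delta+\beta\sqrt n/8$. By Hoeffding's inequality, $\|H\|\le\Delta+\beta\sqrt n/4$ except with probability $e^{-\Omega(n)}$.

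Now condition on the observations and the extra randomness. Then $U$ is fixed, and $\bar X-H$ has independent centered coordinates bounded by $2M$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $U$ gives $\|P_U(\bar X-H)\|\le\beta\sqrt n/2$ except with probability $5^{\dim U}e^{-\Omega(n)}$. All implied constants depend only on $K$ and $\beta$. Add the three bounds and take $c_0$ small.
\end{proof}

\subsection{Proof of Theorem \ref{master}}\label{sec:master}

In this proof, $K$ denotes constants that depend only on $\kappa$ and may change from line to line. We use a small $\epsilon$ depending on $\kappa$, and then choose $c\le\epsilon$ small in terms of $\kappa$ and $\epsilon$. We may assume that $n$ is large and, by conditioning on its seed, that the method is deterministic. Let $g:=Ax_*$. Let $E''=\R^I$ be the subspace of the isotropic block and $E'$ its orthogonal complement.

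We first put the method in a normal form. At a \emph{left step} $t$ it requests $A^\T p_t$, and at a \emph{right step} it requests $Av_t$. Let $U_t$ and $V_t$ be the spans of the left and right queries through step $t$. By splitting right queries in two and orthogonalizing, we may assume that both families are orthonormal and that each $v_t$ lies in $E'$ or $E''$. By adding queries, we may arrange the steps in rounds consisting of
\begin{enumerate}
\item a left query $p_t$;
\item a \emph{forced} right query, in the direction of the $E''$ component of $P_{V_t}^\perp A^\T p_t$;
\item a \emph{free} right query in $E''$;
\item a right query in $E'$, which is omitted once $E'$ is exhausted.
\end{enumerate}
The type of each step is now deterministic. The last round queries the two components of $\hat x$. Thus $\hat x\in V_N$, where the number of steps is $N\le4(cn+1)$. In particular, $d_t:=\dim(E''\cap V_t^\perp)\ge\kappa n/2$ throughout.

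The vectors $P_{U_t}Av_t$ and $P_{V_t}A^\T p_t$ can be computed from earlier responses. So the new information at step $t$ is $P_{U_t}^\perp Av_t$ or $P_{V_t}^\perp A^\T p_t$. At right steps put $\mu_t:=\langle v_t,x_*\rangle$. For all $t$, put
$$q_t:=\|P_{V_t}x_*\|^2=\sum_{i\le t}\mu_i^2,\qquad\rho_t:=\|x_*\|^2-q_t,\qquad\sigma_t:=\|P_{V_t}^\perp x''\|.$$
Here and below, a sum runs over those steps at which its summand is defined. Our goal is to prove $q_N\le q$.

\paragraph{Step 1: The exact law of the responses.} We will extend each right response $P_{U_t}^\perp Av_t$ to a vector $\xi_t\in\R^m$. In terms of these vectors, define
$$S_t:=\frac1{\rho_t}\Big(g-\sum_{i\le t}\mu_i\xi_i\Big),\qquad
\lambda_t:=\langle p_t,S_{t-1}\rangle\ \text{ at left steps},\qquad
\Lambda_t:=\sum_{j\le t}\lambda_j^2.$$
The \emph{history} $\mathcal H_t$ consists of $(x',\sigma_0,g,y)$ and of the variables $u_i,\xi_i,w_i,r_i,v_{i+1}$ generated at steps $i\le t$ in the next lemma. It contains more than the method sees, but it does not contain the direction of $x''$.

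\begin{lemma}\label{exact}
On an enlarged probability space, the steps have the following conditional laws given $\mathcal H_{t-1}$.
\begin{enumerate}[(i)]
\item At a left step, let $h=P_{V_t}^\perp x'$. Then $P_{V_t}^\perp A^\T p_t=w_t+r_tv_{t+1}$, where
$$w_t\sim\N\Big(\lambda_th,\ \mathrm{Id}-\frac{hh^\T}{\rho_t}\Big)\ \text{ on }E'\cap V_t^\perp,\qquad
r_t^2=\zeta_t^2+\chi_t,\qquad\zeta_t:=\frac{\lambda_t\rho_t-\langle w_t,h\rangle}{\sigma_t}.$$
Here $r_t>0$, the variable $\chi_t$ is chi-square with $d_t-1$ degrees of freedom, and $v_{t+1}$ is a uniform unit vector in $E''\cap V_t^\perp$. The variables $w_t,\chi_t,v_{t+1}$ are conditionally independent. Moreover, $\zeta_t-\lambda_t\sigma_t$ is centered Gaussian with variance at most one.
\item At a forced step, $\mu_t=\sigma_{t-1}\zeta_{t-1}/r_{t-1}$. At a free step, $\mu_t=\sigma_{t-1}u_t$, where $u_t$ is one coordinate of a uniform unit vector in dimension $d_{t-1}$. At a step in $E'$, $\mu_t=\langle v_t,x'\rangle$.
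\item At every right step, $P_{U_t}^\perp Av_t=P_{U_t}^\perp\xi_t$, where
$$\xi_t=\mu_tS_{t-1}+\sqrt{\rho_t/\rho_{t-1}}\;e_t$$
and $e_t\sim\N(0,I_m)$ is independent of $\mathcal H_{t-1}$ and $\mu_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction. Write $U=U_{t-1}$, $V=V_{t-1}$ and $x^\perp=P_V^\perp x_*$. First condition on $x_*$ as well as on the history. Each query is determined by $y$ and earlier responses, so this conditioning only imposes linear constraints on the Gaussian matrix $A$. Since $Av_i-\xi_i\in U$ for $i<t$, the sole constraint on $M:=P_U^\perp AP_V^\perp$ is
$$Mx^\perp=P_U^\perp\Big(g-\sum_{i<t}\mu_iAv_i\Big)=\rho_{t-1}P_U^\perp S_{t-1}.$$
Hence, with $\tilde A$ an independent copy of $A$,
\begin{align}
M\overset{d}{=}P_U^\perp S_{t-1}(x^\perp)^\T+P_U^\perp\tilde AP_{V+\R x_*}^\perp.\label{conditioning}
\end{align}

At a right step, $\|P_{V+\R x_*}^\perp v_t\|^2=\rho_t/\rho_{t-1}$. So $Mv_t$ has the law asserted for $P_U^\perp\xi_t$. We generate $P_U\xi_t$ with fresh randomness, which gives (iii).

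At a left step, $M^\T p_t$ is $\lambda_tx^\perp$ plus a standard Gaussian vector orthogonal to $V$ and $x^\perp$. Its $E'$ component $w_t$ has the stated law. Its inner product with $x^\perp$ is $\lambda_t\rho_t$, so its coordinate along the unit vector $\theta:=P_V^\perp x''/\sigma_{t-1}$ is $\zeta_t$. This coordinate has mean $\lambda_t\sigma_t$ and variance at most one. The rest of the $E''$ component is an independent standard Gaussian vector in dimension $d_t-1$, whose squared norm we call $\chi_t$.

It remains to integrate out $\theta$. We claim that, before every step that is not forced, $\theta$ is uniform in the unit sphere of $E''\cap V^\perp$ given the history. This holds initially because $I$ is isotropic and the law of $(g,y)$ depends on $x_*$ only through its norm. The law of $\xi_t$ depends on the direction of $x''$ only through the numbers $\mu_i$, $i\le t$. A free step thus reveals one coordinate $u_t$ of $\theta$ and leaves the remaining direction uniform, while a step in $E'$ reveals nothing about $\theta$. At a left step, given $(w_t,\chi_t)$, the joint law of $\theta$ and the $E''$ response is rotation invariant. Therefore $v_{t+1}$ is uniform, $\langle v_{t+1},\theta\rangle=\zeta_t/r_t$, and the component of $\theta$ orthogonal to $v_{t+1}$ has a uniform direction. This proves the claim, (i) and (ii).
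\end{proof}

Part (iii) gives the recursion
\begin{align}
S_t=S_{t-1}-\alpha_te_t,\qquad\alpha_t:=\frac{\mu_t}{\sqrt{\rho_t\rho_{t-1}}},\qquad
\sum_{i\le t}\alpha_i^2=\frac1{\rho_t}-\frac1{\rho_0},\label{Srec}
\end{align}
at right steps, and $S_t=S_{t-1}$ at left steps. Let $\Gamma$ be the $N\times N$ matrix with $\Gamma_{ji}=\langle p_j,e_i\rangle$ when $j$ is a left step and $i>j$ is a right step, and with zeros elsewhere. Its nonzero entries are independent standard normals, because $e_i$ is independent of the past and the $p_j$ are orthonormal. Let $\mathcal A$ be the event that
\begin{gather*}
\|g\|\le K\sqrt n\,\|x_*\|,\qquad\big\|[e_i]_{i\le N}\big\|\le K\sqrt n,\qquad\|\Gamma\|\le\epsilon\sqrt n,\\
\min_j\chi_j\ge\frac{\kappa n}4,\qquad\sum_iu_i^2\le\frac14,\qquad\sum_j(\zeta_j-\lambda_j\sigma_j)^2\le\frac{\kappa n}{32}.
\end{gather*}
For small $c$, we have $\Pro(\mathcal A)\ge1-e^{-\Omega(n)}$. The first four bounds are standard. The last two follow from Markov's inequality, since $\exp(d_{i-1}u_i^2/4)$ and $\exp((\zeta_j-\lambda_j\sigma_j)^2/4)$ have conditional means at most $\sqrt2$.

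We will propagate the event
$$\mathcal B_t:=\mathcal T\cap\{q_t\le q\}\cap\{\Lambda_t\le(\gamma-\kappa/2)n\}.$$
Note that $\mathcal B_0=\mathcal T$. Let $\Xi_t$ be the matrix with columns $\xi_i$, $i\le t$. We claim that on $\mathcal A\cap\mathcal B_t$,
\begin{align}
\|g\|+\|\Xi_t\|\le K_0\sqrt n,\qquad\sum_{j\le t}\zeta_j^2\le K_0n,\qquad\sigma_t\ge1/K_0,\label{regular}
\end{align}
where $K_0$ depends only on $\kappa$. Indeed, $\rho_t\ge\kappa/2$, so \eqref{Srec} gives $\sum_{i\le t}\alpha_i^2\le K$ and $\max_{i\le t}\|S_i\|\le K\sqrt n$. The first bound then follows from Lemma \ref{exact}(iii). The second follows from the bound on $\Lambda_t$ and the last condition in $\mathcal A$. For the third, a free step $i$ increases $\sigma^{-2}$ by $u_i^2\sigma_i^{-2}$, and the forced step after a left step $j$ increases it by $\zeta_j^2/(\sigma_j^2\chi_j)$. Since $\sigma_i$ is nonincreasing,
$$\sigma_t^{-2}\le\frac1\kappa+\frac{\sigma_t^{-2}}4+\frac8{\kappa n}\Big(\Lambda_t+\frac{\kappa n}{32}\sigma_t^{-2}\Big)\le K+\frac{\sigma_t^{-2}}2.$$
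This proves \eqref{regular}.

Finally, for a left step $j\le t+1$, \eqref{Srec} gives $\lambda_j=\langle p_j,S_t\rangle+\sum_{i\le t}\Gamma_{ji}\alpha_i$. Hence, on $\mathcal A\cap\mathcal B_t$,
\begin{align}
\sqrt{\Lambda_{t+1}}\le\|P_{U_{t+1}}S_t\|+K\epsilon\sqrt n.\label{budget}
\end{align}
Thus the total strength of all left responses is controlled by the projection of a single vector.

\paragraph{Step 2: Domination by decoupled laws.} Fix $t<N$, and write $\mu=(\mu_i)_{i\le t}$. A \emph{parameter} is a triple $(\nu,\ell,k)$. The vector $\nu$ is indexed by the right steps through $t$, and lies in a fixed $\epsilon$-net, of size at most $(3/\epsilon)^N$, inside the ball of radius $\sqrt q$. The integer vectors $\ell$ and $k$ are indexed by the left steps through $t$, and satisfy
$$\|\ell\|^2\le\gamma n,\qquad k_j\ge0,\qquad\sum_jk_j\le K_0n.$$
The number of parameters is at most $(6/\epsilon)^N\binom{\lceil Kn\rceil+N}{N}^2$, which is at most $e^{\epsilon n}$ for small $c$.

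For each parameter, define a law $\Q_{\nu,\ell,k}$ on histories through step $t$ from three independent sources.
\begin{itemize}
\item Draw $\Xi_t$ and $W\in\R^m$ with independent standard normal entries. Set $g=\Xi_t\nu+\sqrt{1-\|\nu\|^2}\,W$, and draw $y$ from $g$ through the channel.
\item Draw $(x',\sigma_0)$ from its original law. At left steps set $\eta_j=\ell_jx'+z_j$, where the $z_j$ are independent standard Gaussian vectors in $E'$.
\item Draw the $\chi_j$, the $u_i$, and the randomness for the uniform directions $v_{j+1}$, as in Lemma \ref{exact}.
\end{itemize}
Run the method on $y$. Give it the new information $P_{U_i}^\perp\xi_i$ at right steps, and $w_j+r_jv_{j+1}$ at left steps, where now
$$w_j=P_{V_j}^\perp\eta_j,\qquad r_j^2=k_j+\chi_j.$$
The queries are the same functions of the history under $\Q_{\nu,\ell,k}$ as under $\Pro$. We continue to regard $\mu_i,\rho_i,\sigma_i,S_i,\lambda_j,\zeta_j$ as the functions of the history given by Step 1. Let $\mathcal G_t$ be the set of histories for which these functions are well defined and $\mathcal B_t$ and \eqref{regular} hold.

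\begin{lemma}\label{domination}
For every measurable set of histories $\mathcal E\subseteq\mathcal G_t$,
$$\Pro(\mathcal E)\le e^{K\epsilon n}\max_{(\nu,\ell,k)}\Q_{\nu,\ell,k}\big(\mathcal E\cap\{\|\mu-\nu\|\le\epsilon\}\big).$$
\end{lemma}

\begin{proof}
Write each law as a product of successive conditional laws. The factors for $(x',\sigma_0)$, for $y$ given $g$, for the $u_i$ and for the uniform directions are common to all of them. We compare the remaining densities at a fixed history in $\mathcal G_t$.

\emph{The vectors $g$ and $\xi_i$.} Let $\mathsf p(\,\cdot\,;b,\rho)$ be the density of $\N(b,\rho I_m)$. For any real $s$ with $s^2<\rho$,
$$\mathsf p(g;b,\rho)\;\mathsf p\Big(\xi;\frac{s(g-b)}\rho,1-\frac{s^2}\rho\Big)=\mathsf p(\xi;0,1)\;\mathsf p(g;b+s\xi,\rho-s^2),$$
because the two sides factor the same joint Gaussian density. This is a pointwise identity, so we may use it with $s=\mu_i$ even though $\mu_i$ depends on the history. Under $\Pro$, the factor for $g$ is $\mathsf p(g;0,\|x_*\|^2)$. By Lemma \ref{exact}(iii), its product with the factors for the $\xi_i$ telescopes to
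$$\mathsf p\big(g;\Xi_t\mu,\|x_*\|^2-\|\mu\|^2\big)\prod_{i\le t}\mathsf p(\xi_i;0,1).$$
Under $\Q_{\nu,\ell,k}$, the corresponding density is
$$\mathsf p\big(g;\Xi_t\nu,1-\|\nu\|^2\big)\prod_{i\le t}\mathsf p(\xi_i;0,1).$$
Choose $\nu$ with $\|\mu-\nu\|\le\epsilon$. The two variances are at least $\kappa/2$ and differ by at most $3\epsilon$. By \eqref{regular}, the ratio of the two densities is at most $e^{K\epsilon n}$.

\emph{The vectors $w_j$.} The covariance in Lemma \ref{exact}(i) is at most the identity and has determinant $\sigma_j^2/\rho_j\ge1/K$. So the density of $w_j$ is at most $K$ times that of $\N(\lambda_jh,\mathrm{Id})$. At a fixed point, the logarithm of the latter density is a quadratic function of $\lambda_j$, with second derivative $-\|h\|^2\ge-2$. It therefore exceeds its value at one of the two adjacent integers by at most $1/4$. Let $\ell_j$ be that integer. The density ratio is at most $K$ per step, and $\|\ell\|\le\sqrt{\Lambda_t}+\sqrt N\le\sqrt{\gamma n}$ for small $c$.

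\emph{The numbers $r_j^2$.} Let $k_j=\lfloor\zeta_j^2\rfloor$, so that $\sum_jk_j\le K_0n$. Let $f$ be the density of $\chi_j$. The function $e^{s/2}f(s)$ is nondecreasing on $\R$, and hence $f(r_j^2-\zeta_j^2)\le e^{1/2}f(r_j^2-k_j)$.

We have found, for each history in $\mathcal G_t$, a parameter with $\|\mu-\nu\|\le\epsilon$ for which the full density ratio is at most $K^Ne^{K\epsilon n}$. Integrate over $\mathcal E$ and sum over the at most $e^{\epsilon n}$ parameters. For small $c$ we have $K^N\le e^{\epsilon n}$, which completes the proof.
\end{proof}

\paragraph{Step 3: Closing the induction.} We show that for every $t<N$,
\begin{align}
\Pro\big((\mathcal A\cap\mathcal B_t)\setminus\mathcal B_{t+1}\big)\le3e^{K\epsilon n-c_1n},\label{onestep}
\end{align}
where $c_1>0$ depends only on $\kappa$. The query at step $t+1$ is determined by the responses through step $t$, so Lemma \ref{domination} applies to events involving $U_{t+1}$ and $V_{t+1}$.

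\emph{Suppose that $t+1$ is a left step.} Then only the bound on $\Lambda_{t+1}$ can fail. Put $\beta=\kappa^{3/2}/12$, so that $\sqrt{\gamma-\kappa}+3\beta\le\sqrt{\gamma-\kappa/2}$. By \eqref{budget}, for small $\epsilon$ the event in \eqref{onestep} is contained in
$$\mathcal E:=\mathcal G_t\cap\big\{\|P_{U_{t+1}}S_t\|>(\sqrt{\gamma-\kappa}+2\beta)\sqrt n\big\}.$$
Let $S^\nu:=(g-\Xi_t\nu)/(1-\|\nu\|^2)$. On $\mathcal G_t\cap\{\|\mu-\nu\|\le\epsilon\}$, we have $\|S_t-S^\nu\|\le K\epsilon\sqrt n\le\beta\sqrt n$. So it suffices to bound the $\Q_{\nu,\ell,k}$-probability that
\begin{align}
\|P_{U_{t+1}}S^\nu\|>(\sqrt{\gamma-\kappa}+\beta)\sqrt n.\label{leftbad}
\end{align}
Let $O_i$ consist of $y_i$ and the $i$-th row of $\Xi_t$. Under $\Q_{\nu,\ell,k}$, the pairs $(S^\nu_i,O_i)$ are i.i.d., and $S_i^\nu$ is centered Gaussian with variance at most $1/\kappa$. The subspace $U_{t+1}$ is computed from the $O_i$ and from the other two sources, which are independent of these pairs. By \eqref{psi} and Lemma \ref{psilemma},
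$$\sum_{i=1}^m\E\big[\E[S_i^\nu\mid O_i]^2\big]=m\,\psi(\|\nu\|^2)\le m\,\psi(q)\le(\gamma-\kappa)n.$$
Lemma \ref{projection} bounds the probability of \eqref{leftbad} by $3e^{-c_0n}$, with $c_0$ depending only on $\kappa$. Lemma \ref{domination} then gives \eqref{onestep}.

\emph{Suppose that $t+1$ is a right step.} Then only the bound on $q_{t+1}$ can fail. Let $V'=V_{t+1}\cap E'$. On $\mathcal T$,
$$q_{t+1}\le\|P_{V'}x'\|^2+\|x''\|^2\le\|P_{V'}x'\|^2+q-a-\kappa.$$
So the event in \eqref{onestep} is contained in $\mathcal E:=\mathcal G_t\cap\{\|P_{V'}x'\|^2>a+\kappa\}$.

Under $\Q_{\nu,\ell,k}$, the subspace $V'$ is computed from the $\eta_j$ and from randomness independent of $(x',(z_j))$. The $\eta_j$ can in turn be simulated from the observation $\tilde x$ in the Denoising Condition. To do so, take $\ell_jP_{E'}\tilde x/\sqrt{\gamma n}$, and in each coordinate add independent Gaussian noise whose covariance across the indices $j$ is $\mathrm{Id}-\ell\ell^\T/(\gamma n)\succeq0$.

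Now choose $v$ uniformly from a $\kappa/2$-net of the unit sphere of $V'$, of size at most $(6/\kappa)^N$. On $\mathcal E$ we have $\|x'\|\le1$, so some point of the net satisfies $\langle v,x'\rangle^2>a$. Since $\langle v,x'\rangle=\langle v,x_*\rangle$, the Denoising Condition gives
$$\Q_{\nu,\ell,k}(\mathcal E)\le(6/\kappa)^Ne^{-\kappa n}\le e^{-\kappa n/2}.$$
Lemma \ref{domination} again gives \eqref{onestep}.

Neither $K$ nor $c_1$ depends on $\epsilon$. Choose $\epsilon$ with $K\epsilon\le c_1/2$, and then choose $c$. Summing \eqref{onestep} over $t<N$ and adding $\Pro(\mathcal A^c)$ gives $\Pro(\mathcal T\setminus\mathcal B_N)\le Ce^{-cn}$. On $\mathcal B_N$, we have $\langle\hat x,x_*\rangle^2\le q_N\|\hat x\|^2\le q\|\hat x\|^2$, because $\hat x\in V_N$. \qed

\subsection{The signal models satisfy the Denoising Condition}\label{sec:signals}

\begin{proof}[Proof of Proposition \ref{signals}]
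(i) Choose $a$ strictly between $\gamma/(1+\gamma)$ and $q$. Let $I$ consist of the first $\lceil(q-a)n/2\rceil$ coordinates. This block is isotropic, and $\|x''\|^2$ concentrates exponentially at $(q-a)/2$.

Given $\tilde x$ and $\langle\tilde x,x_*\rangle$, the component of $x_*$ orthogonal to $\tilde x$ is uniform on a sphere of radius at most one. Hence, for every estimator $v\in\Sph$ and every fixed $\beta>0$,
$$|\langle v,x_*\rangle|\le|\langle\tilde x,x_*\rangle|/\|\tilde x\|+\beta$$
except with probability $e^{-\Omega(n)}$, uniformly over estimators. The ratio on the right concentrates exponentially at $\sqrt{\gamma/(1+\gamma)}$. Both conclusions follow for small $\beta$ and $\kappa$.

(ii) For $0<\vartheta\le p_0/2$, write $\pi=(1-\vartheta)\pi_\vartheta+\vartheta\,\N(0,\tau^2)$. Generate the coordinates from this mixture, and let $I$ be the set drawn from the second component. Given $I$, the coordinates are independent and uniformly sub-Gaussian, and $I$ is an isotropic block. With probability $1-e^{-\Omega(n)}$,
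$$\vartheta n/2\le|I|\le2\vartheta n,\qquad\vartheta\tau^2/4\le\|x''\|^2\le3\vartheta\tau^2.$$
Also, $\|x_*\|^2$ concentrates exponentially at $1$.

Let $\phi_\vartheta$ be the function $\phi$ for the law $\pi_\vartheta$. Since $\pi_\vartheta\ge(p_0/2)\N(0,\tau^2)$, we have $\pi\le(1+2\vartheta/p_0)\pi_\vartheta$. Thus the minimum mean squared error under $\pi$, which equals $1-\phi(\gamma)$, is at most $1+2\vartheta/p_0$ times that under $\pi_\vartheta$. The second moment of $\pi_\vartheta$ is at most $1/(1-\vartheta)$, so
$$\phi_\vartheta(\gamma)\le\frac1{1-\vartheta}-\frac{1-\phi(\gamma)}{1+2\vartheta/p_0}=\phi(\gamma)+O(\vartheta).$$
We may therefore choose $\vartheta$ and $a$ with $\phi_\vartheta(\gamma)+2\vartheta\tau^2<a<q-3\vartheta\tau^2$. Given $I$ with $|I|\le2\vartheta n$, apply Lemma \ref{projection} with $X=\sqrt n\,x_*$, $O_i=\tilde x_i$ and $U=\R v$. Here $\Delta^2\le(\phi_\vartheta(\gamma)+2\vartheta\tau^2)n$. This proves $\DC(\gamma,a,\kappa)$ for small $\kappa$ and large $n$.
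\end{proof}

\subsection{Recovery above the threshold}

We use the following known result. Its first part is due to Lu and Li \cite{LL} and Mondelli and Montanari \cite{MM}. Its second part is the state evolution theorem of Mondelli and Venkataramanan \cite{MV}, applied with a linear denoiser and Lipschitz approximations of the Bayes-optimal nonlinearity. Chen, Shen and Xu \cite{CSX} show that AMP also attains the threshold from a random start.

\begin{lemma}[\cite{LL,MM,MV}]\label{amp}
In the setting of Theorem \ref{main}, let $\delta>1/2$.
\begin{enumerate}
\item There is a bounded function $\mathsf t$ such that the two largest eigenvalues of $A^\T\diag(\mathsf t(y))A/m$ converge in probability to distinct limits. The squared correlation of its top eigenvector with $x_*$ converges to some $\bar q_0\in(0,1)$.
\item Let $\bar q_{j+1}=\delta\psi(\bar q_j)/(1+\delta\psi(\bar q_j))$. For each fixed $j$ and $\beta>0$, there is an AMP iteration with Lipschitz nonlinearities, started from this eigenvector, whose $j$-th iterate has squared correlation at least $\bar q_j-\beta$ with $x_*$, with probability tending to one.
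\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(b)]
All events below have probability tending to one. In particular, we assume $\|A\|\le3\sqrt m$. Since $\delta>\delta_*$, the recursion for $\bar q_j$ is continuous and strictly increases every point of $(0,1)$. Hence $\bar q_j\to1$. The shifted power method from a random start finds the eigenvector in Lemma \ref{amp} to any fixed accuracy with $O(\log n)$ products. A fixed number of AMP iterations, with their scalar coefficients set to the deterministic limits, is a Lipschitz function of the starting vector. Thus, for any fixed $\epsilon_0>0$, we obtain $x_0$ with $\dist(x_0,x_*)\le\epsilon_0$ from $O(\log n)$ products. Changing the sign of $x_*$ if necessary, assume $\|x_0-x_*\|\le\epsilon_0$.

We finish with $\ell_1$ decoding \cite{CT}, solved by the subgradient method with geometric steps \cite{Goffin}. Let $b=\diag(y)\sgn(Ax_0)$, and let $J$ be the set of coordinates where $b$ differs from $Ax_*$. If $i\in J$, then $y_i\le|(A(x_0-x_*))_i|$. Therefore
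$$|J|\le\#\{i:y_i\le\sqrt{\epsilon_0}\}+\|A(x_0-x_*)\|^2/\epsilon_0\le(\sqrt{\epsilon_0}+9\epsilon_0)m.$$
Since $\delta>1$, there is $\varsigma=\varsigma(\delta)\in(0,1)$ such that $\|Ah\|_1\ge2\varsigma m\|h\|$ for all $h\in\R^n$, with probability tending to one \cite{LPRTV}. The convex function $L(x)=\|Ax-b\|_1/m$ is $3$-Lipschitz. For small $\epsilon_0$, it satisfies
$$L(x)-L(x_*)\ge\big(2\varsigma-6\sqrt{|J|/m}\big)\|x-x_*\|\ge\varsigma\|x-x_*\|.$$
Put $R_t=\epsilon_0(1-\varsigma^2/9)^{t/2}$, and iterate
$$x_{t+1}=x_t-\frac{\varsigma R_t}{9m}A^\T\sgn(Ax_t-b).$$
If $d=\|x_t-x_*\|\le R_t$, then convexity of $L$ gives
$$\|x_{t+1}-x_*\|^2\le d^2-\tfrac29\varsigma^2R_td+\tfrac19\varsigma^2R_t^2\le R_{t+1}^2.$$
The last inequality holds at $d=0$ and $d=R_t$, and hence in between. By induction $\|x_t-x_*\|\le R_t$ for all $t$. Each step uses two products, so $O(1+\log(1/\epsilon))$ further products give accuracy $\epsilon$.
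\end{proof}

\end{document}
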